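\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb E}
\newcommand{\calP}{\mathcal P}
\newcommand{\calG}{\mathcal G}
\newcommand{\calL}{\mathcal L}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\ps}{\pi^\star}
\newcommand{\ptr}{\pi^{\mathsf{tr}}}
\newcommand{\pte}{\pi^{\mathsf{te}}}
\newcommand{\psw}{\pi^{\mathsf{sw}}}
\newcommand{\Pool}{\mathsf{PooledStop}}

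\title{Minimax Rates for Selective Imitation Learning\\ Under Arbitrary Dynamics Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In selective imitation learning, a learner sees $m$ labeled expert rollouts from a training environment and $n$ state-only expert rollouts from a test environment with arbitrary dynamics. It may stop during an episode, provided that it does so with probability at most $\alpha$ in training. For a stochastic policy class $\Pi$, Goel, Pei and Wang (2026) obtain stopping rate and regret $\epsilon$ from $\tilde O(\log|\Pi|/\epsilon^5)$ labeled and $\tilde O(\log|\Pi|/\epsilon^4)$ unlabeled rollouts. Their lower bound is $\Omega(\log|\Pi|/\epsilon^3)$ labeled rollouts. We close this gap. For total costs in $[0,1]$ and at constant confidence, our algorithm has regret
\[
O\left(\sqrt{\frac{\log|\Pi|}{\alpha m}}+\frac{\log|\Pi|}{n\log(e+\alpha m/n)}\right)
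\]
for every finite class and every horizon. Once $|\Pi|$ exceeds a fixed polynomial in $\alpha m$, this rate is minimax optimal up to a universal constant, even among improper learners. In particular, $O(\log|\Pi|/\epsilon^3)$ labeled and $O(\log|\Pi|/(\epsilon\log(1/\epsilon)))$ unlabeled rollouts suffice. The algorithm charges all validator policies to one shared Hellinger budget, with weights learned in a single pass over the test data. It also attains the minimax rates for deterministic experts, for variance-dependent regret with expert handoff, and, with a robust base policy, under misspecification.
\end{abstract}

\section{Introduction}

A policy cloned from demonstrations can fail badly when the transitions of its environment change. The new dynamics may carry it to states about which the demonstrations say nothing, and more training data will not help. \citet{gpw} proposed to let the policy \emph{stop}. Their learner receives labeled rollouts from a training environment $M$ and state-only rollouts from a test environment $N$. It should seldom stop in $M$, and it should perform nearly as well as the expert in $N$ for as long as it acts. Nothing is assumed about how $M$ and $N$ are related.

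Their algorithm, $\mathsf{SeqRejectron}$, achieves this with a number of rollouts that does not grow with the horizon. For stochastic experts, however, its labeled sample size scales as $\epsilon^{-5}$, while their lower bound scales as $\epsilon^{-3}$ and applies only to proper learners. They leave the correct exponent open, and they give no lower bound for the unlabeled sample. This paper answers the resulting question: \emph{how many rollouts of each kind does it take to learn when to stop?}

\subsection{Our approach and results}

$\mathsf{SeqRejectron}$ runs a base policy and compares it with a set of \emph{validators} from the class. It stops when any one validator has accumulated too much Hellinger distance from the base policy. Our algorithm, $\Pool$, stops when a \emph{weighted average} of these distances becomes too large. The stopping rate then follows from one application of Markov's inequality, with no union bound over validators. We learn the weights by multiplicative updates on the test rollouts, which avoids uniform convergence over validator sets.

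Table~\ref{tab} summarizes the rates. In this overview $d=\log|\Pi|$, total costs lie in $[0,1]$, and the confidence level is constant.

\begin{table}[H]
\centering
\begin{tabular}{l|cc|cc}
& \multicolumn{2}{c|}{\citet{gpw}} & \multicolumn{2}{c}{This paper}\\
Setting & labeled & unlabeled & labeled & unlabeled\\ \hline
Deterministic & $d/\epsilon^2$ & $d/\epsilon^2$ & $d/\epsilon^2$ & $d/\epsilon$\\
Stochastic & $d/\epsilon^5$ & $d/\epsilon^4$ & $d/\epsilon^3$ & $d/(\epsilon\log\frac1\epsilon)+1/\epsilon$\\
Deterministic, misspecification $O(\epsilon^2)$ & $d/\epsilon^5$ & $d/\epsilon^3$ & $d/\epsilon^2$ & $d/\epsilon$\\
Stochastic, misspecification $O(\epsilon^3)$ & -- & -- & $d/\epsilon^3$ & $d/(\epsilon\log\frac1\epsilon)+1/\epsilon$
\end{tabular}
\caption{Rollouts sufficient for stopping rate and regret $O(\epsilon)$. Our regret bounds contain a confidence term of order $1/n$, which accounts for the summand $1/\epsilon$. It is absorbed by the other terms when $|\Pi|\ge e+\alpha m/n$, and it is suppressed in the abstract and in the rest of this overview.}
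\label{tab}
\end{table}

\paragraph{Deterministic policies (Section~\ref{sec:det}).}
At stopping rate $\alpha$, the minimax regret is of order
\[
\frac{d}{\alpha m}+\frac{d}{n\log(e+\alpha m/n)}.
\]
Thus the unlabeled sample need only be linear in $1/\epsilon$, and extra labeled data reduce it only logarithmically. Here and below, the matching lower bounds require $|\Pi|\gtrsim(1+\alpha m)^2$.

\paragraph{Stochastic policies (Section~\ref{sec:stoch}).}
Our main result, Theorem~\ref{thm:main}, gives the same bound with the first term replaced by $\sqrt{d/(\alpha m)}$. If the expert takes over at the stopping time, that term improves to $\sigma_{\ps}\sqrt{d/(\alpha m)}+d/(\alpha m)$, where $\sigma_{\ps}^2$ is the expert's variance. Both rates are optimal among all learners. \citet{gpw} also ask whether low variance can be exploited without a handoff. We show that proper learners cannot exploit it, even when $\sigma_{\ps}=0$.

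\paragraph{Misspecified policy classes (Section~\ref{sec:mis}).}
Suppose the two samples come from possibly different stochastic demonstrators, both within squared Hellinger distance $\Delta$ of one policy in $\Pi$. Then the optimal rates are those above with $m$ replaced by $\min\{m,d/\Delta\}$. The algorithm does not need to know $\Delta$.

\subsection{Related work}

The closest work is \citet{gpw}, whose rates are the best we know of for this problem. We take from it the model, the use of validators, stopping on cumulative Hellinger distance, and the geometric-mixture identity used in Appendix~\ref{app:hell}. Their deterministic algorithm is oracle-efficient, whereas ours enumerates $\Pi$. Our improvements are statistical.

With horizon one and deterministic labels, the model is PQ learning \citep{gkkm,kk21a}. In that case the labeled exponent $\epsilon^{-2}$ and the $\sqrt\Delta$ barrier under misspecification go back to \citet{gkkm}. \citet{kk21b} study a transductive version in which abstention has a fixed price. The filters of \citet{gssv} and \citet{icf} reject an $\alpha$ fraction of the training distribution so that certain test expectations are at most about $1/\alpha$ times their training values. Our Lemma~\ref{lem:transfer} proves a statement of this kind for stopping times, with sharp sample sizes. For recent work on related classification models, see \citet{kpsv} and \citet{begny}.

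Horizon-free and variance-dependent analyses of behavior cloning are due to \citet{fbm}. Under misspecification, our base policy is the $\rho$-estimator \citep{bbs,bb}, which \citet{rohatgi} brought to imitation learning. Our weight update has the form of the Prod algorithm \citep{prod} and is followed by an online-to-batch conversion \citep{ccg}. Comparisons between trajectory-level distances and sums of conditional Hellinger distances are classical \citep{js}; see also \citet{jayram} and \citet{fhqr}. Our change-of-measure lemma adapts the proof of Fefferman's martingale inequality in \citet{garsia}. We prove the versions of these tools that we use.

\section{Problem Formulation}

\paragraph{Markov decision processes.}
The environments $M$ and $N$ have the same countable state and action spaces, the same horizon $H$, and the same costs $c_h(s,a)\in[0,1]$. Their initial distributions and transitions are arbitrary. Every trajectory $(s_1,a_1,\dots,s_H,a_H)$ has total cost at most $\Cmax$. A policy $\pi$ draws $a_h\sim\pi_h(\cdot\mid s_h)$. We write $\calP_E^\pi$ for its trajectory law in environment $E$, and $\E_E^\pi$ for the corresponding expectation.

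The squared Hellinger distance is $D_H^2(P,Q)=1-\sum\sqrt{PQ}=\frac12\sum(\sqrt P-\sqrt Q)^2$. Following \citet{fbm}, the variance of the expert $\ps$ is
\[
\sigma_{\ps}^2\coloneqq\sum_{h=1}^H\E_N^{\ps}\Big[\big(Q_h^{\ps}(s_h,a_h)-V_h^{\ps}(s_h)\big)^2\Big],
\]
where $V^{\ps}$ and $Q^{\ps}$ are its value and action-value functions in $N$.

\paragraph{Stopping times.}
Let $\calG_h$ be generated by $(s_1,a_1,\dots,a_{h-1},s_h)$. A stopping time $\tau\in\{1,\dots,H+1\}$ for this filtration tells the learner to act at the steps $h<\tau$. The value $H+1$ means that it never stops.

\subsection{Problem statement}

The learner knows a finite class $\Pi$ with $|\Pi|\ge2$. It knows neither the dynamics nor the costs. It receives two independent i.i.d.\ samples: full trajectories $S_1,\dots,S_m\sim\calP_M^{\ptr}$, and the state sequences $T_1,\dots,T_n$ of trajectories drawn from $\calP_N^{\pte}$. The problem is \emph{realizable} if $\ptr=\pte=\ps\in\Pi$. In general, we measure regret against $\ps\coloneqq\pte$.

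\begin{definition}[\citealp{gpw}]
A \emph{selective policy} is a pair $(\pi,\tau)$. Its \emph{stopping rate} is $\alpha_M(\pi,\tau)\coloneqq\calP_M^\pi(\tau\le H)$. Let $\psw$ be the history-dependent policy that follows $\pi$ before $\tau$ and $\ps$ from $\tau$ on. The \emph{stopped regret} and the \emph{switched regret} are
\[
\Regret_N\coloneqq\E_N^{\pi}\sum_{h<\tau}c_h-\E_N^{\ps}\sum_{h<\tau}c_h,
\qquad
\Regret_N^{\mathsf{sw}}\coloneqq\E_N^{\psw}\sum_{h\le H}c_h-\E_N^{\ps}\sum_{h\le H}c_h .
\]
\end{definition}

The policies $\pi$ and $\psw$ generate the same law up to $\tau$. Hence both regrets are at most $\Cmax\TV(\calP_N^{\psw},\calP_N^{\ps})$ in absolute value. By data processing, Hellinger and total variation bounds for this pair of laws also hold for the stopped trajectories of $\pi$ and $\ps$.

\begin{problem}
Given $\alpha\in(0,1]$ and $\delta\in(0,1/2]$, return a selective policy that, with probability at least $1-\delta$, is \emph{complete} ($\alpha_M\le\alpha$) and \emph{sound} (its regret in $N$ is small).
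\end{problem}

A learner is \emph{proper} if it always returns $\pi\in\Pi$. Our algorithm is proper. In the lower bounds, the learner may return any policy unless we say otherwise, and it may randomize its stopping rule.

\paragraph{Notation.}
Logarithms are natural, and $\lesssim$ hides only universal constants. Put
\begin{equation}\label{eq:rates}
d\coloneqq\log|\Pi|,\qquad L\coloneqq\log\frac{|\Pi|}{\delta},\qquad
\theta\coloneqq\frac{L}{\alpha m},\qquad
u\coloneqq\frac{d}{n\log(e+\alpha m/n)}+\frac{\log(1/\delta)}{n}.
\end{equation}
Note that $u\le L/n$.

\section{Selective Execution for Deterministic Policies}\label{sec:det}

One stopping rule serves all three settings. We define it for general policies and then apply it to deterministic ones.

\subsection{Trajectory-level validation with a pooled budget}

For two policies and a state sequence, let
\[
X_h(\pi,\pi')\coloneqq\min\Big\{1,\ \sum_{k=1}^hD_H^2\big(\pi_k(\cdot\mid s_k),\pi'_k(\cdot\mid s_k)\big)\Big\},\qquad X_0(\pi,\pi')\coloneqq0 .
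\]
This quantity is nondecreasing in $h$ and depends only on $s_1,\dots,s_h$. For deterministic policies, it indicates whether they have disagreed by step $h$. Given a base policy $\pi_0$, we write $X_h^\pi\coloneqq X_h(\pi,\pi_0)$.

\begin{definition}[Pooled stopping time]
Given budgets $b_\pi>0$, a distribution $p$ on $\Pi$ and a threshold $\kappa>0$, define
\[
Z_h^p\coloneqq\sum_{\pi\in\Pi}p(\pi)\frac{X_h^\pi}{b_\pi},
\qquad
\tau_{p,\kappa}\coloneqq\min\big(\{h\le H:Z_h^p>\kappa\}\cup\{H+1\}\big).
\]
\end{definition}

We take $b_\pi$ to be about $1/\alpha$ times the training mean of $X_H^\pi$. Then \emph{every} $p$ gives a complete rule, so $p$ can be chosen for soundness alone.

The score $Z_h^p$ is known before the action $a_h$ is taken. The learner therefore never overspends: $Z^p_{\tau_{p,\kappa}-1}\le\kappa$ on every trajectory. This protects a validator drawn at random from $p$. To protect the unknown expert, we repeatedly move weight to the validators that the current rule protects poorly.

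\subsection{Algorithm and guarantees}

Write $\pi(S)\coloneqq\prod_h\pi_h(a_h\mid s_h)$ for a labeled trajectory $S$.

\begin{algorithm}[H]
\caption{$\Pool$}\label{alg}
\begin{algorithmic}[1]
\Require class $\Pi$, labeled rollouts $S_1,\dots,S_m$, unlabeled rollouts $T_1,\dots,T_n$, parameters $\alpha,\delta$
\State Choose $\pi_0\in\arg\max_{\pi\in\Pi}\prod_i\pi(S_i)$.
\State For each $\pi\in\Pi$, set $b_\pi\gets\frac{32}{\alpha m}\big(\sum_{i}X_H^\pi(S_i)+3L\big)$ and $w_1(\pi)\gets1$.
\For{$j=1,\dots,n$}
\State Set $p_j\gets w_j/\sum_\pi w_j(\pi)$ and $\tau_j\gets\tau_{p_j,1}$.
\State For each $\pi\in\Pi$, set $w_{j+1}(\pi)\gets w_j(\pi)\big(1+\frac{d}{nb_\pi}X^\pi_{\tau_j-1}(T_j)\big)$.
\EndFor
\State Set $\bar p\gets\frac1n\sum_jp_j$ and $\tau\gets\tau_{\bar p,1/2}$.
\State \Return $(\pi_0,\tau)$.
\end{algorithmic}
\end{algorithm}

To state what the stopping rule achieves, define for $\lambda\in(0,1]$, $x\ge0$ and $t>0$
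\[
g_\lambda(x)\coloneqq\min\Big\{\frac x\lambda,\sqrt x\Big\},
\qquad
U(t)\coloneqq\frac{d}{n\log\big(e+\frac{d}{nt}\big)}+\frac{\log(1/\delta)}{n}.
\]
For deterministic policies we need only $g_1$, which is the identity on $[0,1]$. Smaller values of $\lambda$ will be used for stochastic policies.

\begin{lemma}[Transfer from training to test]\label{lem:transfer}
Let $\ptr$ and $\pte$ be arbitrary, and let line~1 of Algorithm~\ref{alg} be replaced by any rule that selects $\pi_0\in\Pi$ from the labeled sample. Fix $\tilde\pi\in\Pi$. With probability at least $1-3\delta/4$, both of the following hold.
\begin{enumerate}
\item[(a)] $\calP_M^{\ptr}(\tau\le H)\le\alpha/4$.
\item[(b)] For every $\lambda\in(0,1]$ and every $t\ge\big(\E_M^{\ptr}X_H^{\tilde\pi}+L/m\big)/\alpha$,
\[
\E_N^{\pte}\,g_\lambda\big(X^{\tilde\pi}_{\tau-1}\big)\lesssim\frac t\lambda+U(t).
\]
\end{enumerate}
\end{lemma}

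\begin{proof}[Proof sketch]
Part (a) is Markov's inequality. For (b), the total weight grows by a factor of at most $1+d/n$ per round, so no weight ever exceeds $e^{2d}$. This limits the distance that $\tilde\pi$ can accumulate before the times $\tau_j$. Since $\tau_j$ is chosen before $T_j$ is seen, the limit carries over to fresh trajectories. Finally, on every trajectory, $\tau$ is no later than at least half of the $\tau_j$. The full proof is in Appendix~\ref{app:transfer}.
\end{proof}

\begin{theorem}[Deterministic classes]\label{thm:det}
Suppose the problem is realizable, $\Pi$ is deterministic, and $\theta\le1/16$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies $\alpha_M\le\alpha$ and, for all cost functions simultaneously,
\[
|\Regret_N|,\ |\Regret_N^{\mathsf{sw}}|\ \lesssim\ \Cmax(\theta+u).
\]
\end{theorem}

The assumption on $\theta$ loses nothing. If $\theta>1/16$, any policy that never stops meets these bounds.

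\paragraph{Small validator sets.}
As in \citet{gpw}, the deployed rule can use a small set of validators. Draw $\lceil16\theta^{-1}\log(1/(\theta\delta))\rceil$ policies independently from $\bar p$, let $\hat p$ be their empirical distribution, and deploy $\tau_{\hat p,1/4}$. All our upper bounds then hold with probability at least $1-2\delta$ (Appendix~\ref{app:sparse}).

\subsection{Single-step lower bound for deterministic policies}

Our lower bounds use classes of size $K$, so that $d=\log K$, and assume
\begin{equation}\label{eq:size}
0<\alpha\le1/8,\qquad m,n\ge1,\qquad K\ge2^{24}(1+\alpha m)^2 .
\end{equation}
They have $\Cmax=1$, and $c_0>0$ denotes a universal constant. When $H=1$, the stopped and switched regrets coincide.

\begin{theorem}\label{thm:detlb}
Assume \eqref{eq:size}. There is a class of $K$ deterministic policies, with $H=1$ and two actions, with the following property. For every learner there is a realizable instance on which, with probability at least $2/3$, either $\alpha_M>\alpha$ or
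\[
\Regret_N\ge c_0\min\Big\{1,\ \frac{d}{\alpha m}+\frac{d}{n\log(e+\alpha m/n)}\Big\}.
\]
\end{theorem}

Under \eqref{eq:size} we have $d\ge\log(e+\alpha m/n)$, so this matches Theorem~\ref{thm:det} for constant $\delta$.

Some condition on $K$ is necessary. Consider following the policies consistent with the labeled sample, and stopping as soon as two of them disagree. This has zero regret, and by Lemma~\ref{lem:mle} its stopping rate is at most $2KL/m$ with probability at least $1-\delta$.

\section{Selective Execution for Stochastic Policies}\label{sec:stoch}

Pooling matters most for stochastic policies. To reach squared Hellinger error $\eta$, $\mathsf{SeqRejectron}$ uses about $1/\eta$ validators and gives each a threshold of about $\eta$. Each fires in training with probability $O(d/(m\eta))$, so the stopping rate is bounded by $O(d/(m\eta^2))$. With one threshold on the average, the bound becomes $O(d/(m\eta))$. At $\eta=\epsilon^2$, this is the difference between $\epsilon^{-5}$ and $\epsilon^{-3}$ labeled rollouts.

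\subsection{Algorithm and guarantees}

We run Algorithm~\ref{alg} without change.

\begin{theorem}[Main theorem]\label{thm:main}
Suppose the problem is realizable and $\theta\le1/16$, with $\theta$ and $u$ as in \eqref{eq:rates}. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies $\alpha_M\le\alpha$,
\[
D_H^2\big(\calP_N^{\psw},\calP_N^{\ps}\big)\lesssim\theta+u,
\qquad
\TV\big(\calP_N^{\psw},\calP_N^{\ps}\big)\lesssim\sqrt\theta+u,
\]
and, for all cost functions simultaneously,
\[
|\Regret_N|\lesssim\Cmax\big(\sqrt\theta+u\big),
\qquad
|\Regret_N^{\mathsf{sw}}|\lesssim\sigma_{\ps}\sqrt\theta+\Cmax(\theta+u).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
For $\epsilon\in(0,1/2]$, stopping rate $\epsilon$ and both regrets at most $\epsilon\Cmax$ are attained, with probability at least $1-\delta$, using
\[
m=O\Big(\frac{\log(|\Pi|/\delta)}{\epsilon^3}\Big)
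\qquad\text{and}\qquad
n=O\Big(\frac{\log|\Pi|}{\epsilon\log(1/\epsilon)}+\frac{\log(1/\delta)}{\epsilon}\Big).
\]
\end{corollary}

The total variation bound does not follow from the Hellinger bound, which would give $\sqrt u$ in place of $u$. We obtain it from a change-of-measure inequality expressed through $g_\lambda$, which also yields the handoff guarantee.

\subsection{Expert handoff and switched regret}

Let $\mu$ and $\nu$ be history-dependent policies in a common environment, and let $\mu_h,\nu_h$ be their action distributions given $\calG_h$. Let $F$ be a function of the trajectory with values in $[0,1]$. Let $Q_h(a)$ be the expected value of $F$ if action $a$ is taken after the current history and $\nu$ is followed thereafter. Set
\[
v_h\coloneqq\mathrm{Var}_{a\sim\nu_h}Q_h(a),\qquad
\sigma_F^2\coloneqq\E^\nu\sum_hv_h,\qquad
X\coloneqq\min\Big\{1,\sum_hD_H^2(\mu_h,\nu_h)\Big\}.
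\]

\begin{lemma}[Change of measure]\label{lem:com}
We have $\sigma_F\le1$, and:
\begin{enumerate}
\item[(i)] $\frac16\big(\E^\mu X+\E^\nu X\big)\le D_H^2(\calP^\mu,\calP^\nu)\le104\,\E^\nu X$.
\item[(ii)] $|\E^\mu F-\E^\nu F|\lesssim\lambda\sigma_F^2+\E^\nu g_\lambda(X)$ for every $\lambda\in(0,1]$.
\end{enumerate}
\end{lemma}

For $\mu=\psw$ and $\nu=\ps$, the variable $X$ equals $X_{\tau-1}^{\ps}$, which Lemma~\ref{lem:transfer} controls. The two lemmas give a bound of order $\lambda\sigma_F^2+\theta/\lambda+u$, and we optimize over $\lambda$. Since $\lambda$ appears only in the analysis, the algorithm needs no knowledge of the variance.

\subsection{Lower bounds for stochastic policies}

The lower bound of \citet[Theorem~4.2]{gpw} applies to proper learners. The next result removes this restriction and tracks $\alpha$ and the variance separately.

\begin{theorem}\label{thm:stochlb}
Assume \eqref{eq:size} and let $\sigma\in(0,1]$. There is a class of $K$ policies, with $H=1$ and two actions, with the following property. For every learner there is a realizable instance with $\sigma_{\ps}\le\sigma$ on which, with probability at least $2/3$, either $\alpha_M>\alpha$ or
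\[
\Regret_N=\Regret_N^{\mathsf{sw}}\ge c_0\,\sigma\min\big\{1,\sqrt{d/(\alpha m)}\big\}.
\]
This holds even if the learner knows both state distributions.
\end{theorem}

Combine Theorems~\ref{thm:detlb}, \ref{thm:main} and~\ref{thm:stochlb}, with $\Cmax=1$ and constant $\delta$. Under \eqref{eq:size}, the minimax switched regret over classes of size $K$ and instances with $\sigma_{\ps}\le\sigma$ is
\[
\Theta\left(\min\left\{1,\ \sigma\sqrt{\frac{d}{\alpha m}}+\frac{d}{\alpha m}+\frac{d}{n\log(e+\alpha m/n)}\right\}\right).
\]
With no restriction on the variance, the minimax stopped regret is the same expression at $\sigma=1$.

\paragraph{Switched regret versus stopped regret.}
In Theorem~\ref{thm:main}, only the switched regret benefits from low variance. \citet{gpw} met the same discrepancy and asked for a resolution. For proper learners, which their definition of a selective policy requires, it cannot be removed.

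\begin{proposition}\label{prop:sep}
Assume \eqref{eq:size}. There is a class of $K$ policies with $H=2$ and the following property. For every proper learner there is a realizable instance with $\sigma_{\ps}=0$ on which, with probability at least $2/3$, either $\alpha_M>\alpha$ or $\Regret_N\ge c_0\min\{1,\sqrt{d/(\alpha m)}\}$.
\end{proposition}

\section{Extending to Misspecified Policy Classes}\label{sec:mis}

Now let $\ptr$ and $\pte$ be arbitrary, possibly different and possibly stochastic. Define
\[
\Delta\coloneqq\min_{\pi\in\Pi}\max\Big\{D_H^2\big(\calP_M^\pi,\calP_M^{\ptr}\big),\ D_H^2\big(\calP_N^\pi,\calP_N^{\pte}\big)\Big\}.
\]
For deterministic policies these distances are probabilities of disagreement, so $\Delta$ is the benchmark of \citet{gpw}.

\subsection{Agnostic version of Algorithm~\ref{alg} and guarantees}

The stopping rule does not rely on realizability, so only the base policy changes. With the convention $0/0=0$, replace line~1 by the $\rho$-estimator
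\begin{equation}\label{eq:rho}
\pi_0\in\arg\min_{\pi\in\Pi}\max_{\pi'\in\Pi}\Psi(\pi,\pi'),
\qquad
\Psi(\pi,\pi')\coloneqq\frac1m\sum_{i=1}^m\frac{\sqrt{\pi'(S_i)}-\sqrt{\pi(S_i)}}{\sqrt{\pi'(S_i)}+\sqrt{\pi(S_i)}} .
\end{equation}

\begin{theorem}\label{thm:mis}
Let $\theta_\Delta\coloneqq(\Delta+L/m)/\alpha$, and suppose that $\theta_\Delta$ is at most a sufficiently small universal constant. Then Algorithm~\ref{alg} with base policy \eqref{eq:rho} satisfies all the conclusions of Theorem~\ref{thm:main}, with $\theta$ replaced by $\theta_\Delta$ and $u$ by $U(\theta_\Delta)\le L/n$. If $\pte$ is deterministic, then on the same event $|\Regret_N|\lesssim\Cmax(\theta_\Delta+U(\theta_\Delta))$.
\end{theorem}

For deterministic $\pte$, the choice $\alpha=\sqrt{\Delta+L/m}$ makes both the stopping rate and $\Regret_N/\Cmax$ of order at most
\[
\sqrt\Delta+\sqrt{L/m}+L/n .
\]
The corresponding bound of \citet{gpw} is $\tilde O(\sqrt\Delta+(d/m)^{1/5}+(d/n)^{1/3})$, in expectation over the choice of validators.

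\subsection{Lower bound for off-policy test trajectories}

\begin{proposition}\label{prop:mislb}
Let $\Delta_0\in(0,1]$ and suppose that \eqref{eq:size} holds with $d/\Delta_0$ in place of $m$. Over instances with $\Delta\le\Delta_0$, the lower bounds of Theorems~\ref{thm:detlb} and~\ref{thm:stochlb} hold with $d/\Delta_0$ in place of $m$, however many labeled rollouts the learner receives.
\end{proposition}

Together with the realizable lower bounds, this shows that the regret rates in Theorem~\ref{thm:mis} are optimal when the two demonstrators may differ.

\section{Conclusion}

A single pooled budget, with weights learned online, gives the minimax rates of selective imitation learning for large finite classes. The labeled exponent for stochastic experts is three, and the unlabeled sample need be at most linear in $1/\epsilon$.

Some questions remain. Our algorithm keeps a weight for every policy, and we do not know whether an oracle-efficient algorithm attains the same rates. Our lower bounds concern constant confidence and classes satisfying \eqref{eq:size}, so they do not settle the dependence on $\delta$ or the rates for very small classes. We also do not know whether Proposition~\ref{prop:sep} extends to improper learners.

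\appendix

\section{Proofs from the Deterministic Section}

\subsection{Supporting technical lemmas}

We use the standard inequalities $D_H^2\le\TV$ and $D_H^2(P,R)\le2D_H^2(P,Q)+2D_H^2(Q,R)$. Summing $P\le2Q+2(\sqrt P-\sqrt Q)^2$ over an event $\mathcal E$ gives
\begin{equation}\label{eq:event}
P(\mathcal E)\le2Q(\mathcal E)+4D_H^2(P,Q).
\end{equation}
The function $U$ is nondecreasing. By concavity, $\log(e+z/C)\ge\log(e+z)/C$ for $C\ge1$ and $z\ge0$. Consequently,
\begin{equation}\label{eq:U}
U(Ct)\le CU(t)\quad(C\ge1),
\qquad
U(\theta)\le\frac{L}{n\log(e+\alpha m/n)}+\frac{\log(1/\delta)}n\le2u,
\end{equation}
where the second statement uses $C=L/d$ and $z=\alpha m/n$.

\begin{lemma}\label{lem:conc}
Let $Y_1,\dots,Y_k\in[0,1]$ be adapted to a filtration, and let $\bar Y_j$ be the conditional mean of $Y_j$ given the past. For $z>0$, each of the inequalities
\[
\sum_j\bar Y_j\le2\sum_jY_j+2z,\qquad\sum_jY_j\le2\sum_j\bar Y_j+z
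\]
holds with probability at least $1-e^{-z}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence $\exp\sum_j(\bar Y_j/2-Y_j)$ and $\exp\sum_j(Y_j-2\bar Y_j)$ have mean at most one. Apply Markov's inequality.
\end{proof}

The next lemma is the standard guarantee for maximum likelihood.

\begin{lemma}\label{lem:mle}
In the realizable case, with probability at least $1-\delta/4$, every likelihood maximizer $\pi_0$ satisfies $D_H^2(\calP_M^{\pi_0},\calP_M^{\ps})\le2L/m$.
\end{lemma}

\begin{proof}
The product $\prod_i\sqrt{\pi(S_i)/\ps(S_i)}$ has mean $(1-D_H^2(\calP_M^\pi,\calP_M^{\ps}))^m$, and it is at least one if $\pi$ is a maximizer. So a policy at squared distance more than $2L/m$ is a maximizer with probability at most $e^{-2L}$. Finally, $|\Pi|e^{-2L}=\delta^2/|\Pi|\le\delta/4$.
\end{proof}

\begin{lemma}\label{lem:scalar}
For $B>0$, $\lambda\in(0,1]$ and $x\in[0,1]$,
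\[
g_\lambda(x)\le\Big(\frac{2}{\lambda B}+\frac{6}{\log(e+B)}\Big)\log(1+Bx).
\]
\end{lemma}

\begin{proof}
If $Bx\le1$, use $g_\lambda(x)\le x/\lambda$ and $\log(1+Bx)\ge Bx/2$. Suppose $Bx>1$. We have $1+B\le(1+Bx)/x$ and $\sqrt x\log(1/x)\le2/e\le2\log(1+Bx)$. Therefore $\sqrt x\log(1+B)\le3\log(1+Bx)$. Since $B>1$, we also have $\log(e+B)\le2\log(1+B)$. Now use $g_\lambda(x)\le\sqrt x$.
\end{proof}

The lower bounds use a list version of Fano's inequality.

\begin{lemma}\label{lem:fano}
Let $K\ge2^{24}$ and $d=\log K$. Let $\mathbb P_0,\dots,\mathbb P_K$ be laws of the data with $\KL(\mathbb P_k\|\mathbb P_0)\le d/8$ for all $k$. Let $\calL\subseteq[K]$ be a randomized function of the data with $|\calL|\le\sqrt K$. Then $\mathbb P_k(k\in\calL)\le1/3$ for some $k\in[K]$.
\end{lemma}

\begin{proof}
Draw $k$ uniformly from $[K]$. Let $s$ be the probability that $k\in\calL$ when the data come from $\mathbb P_k$, and $s_0$ the probability when they come from $\mathbb P_0$. Then $s_0\le K^{-1/2}$. By data processing,
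\[
d/8\ge\KL\big(\mathrm{Ber}(s)\|\mathrm{Ber}(s_0)\big)\ge s\log(1/s_0)-\log2\ge sd/2-\log2 .
\]
Hence $s\le1/4+2\log2/d\le1/3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

\paragraph{Step 1 (Budgets and completeness).}
Apply both parts of Lemma~\ref{lem:conc}, with $z=3L$, to the values of $X_H(\pi,\pi')$ on $S_1,\dots,S_m$. Take a union bound over all pairs in $\Pi^2$, which covers the data-dependent $\pi_0$. The failure probability is at most $2|\Pi|^2e^{-3L}\le\delta/2$. Outside the failure event, every $\pi\in\Pi$ satisfies
\begin{equation}\label{eq:budget}
\frac{16}{\alpha}\,\E_M^{\ptr}X_H^\pi\ \le\ b_\pi\ \le\ \frac{192}{\alpha}\Big(\E_M^{\ptr}X_H^\pi+\frac Lm\Big).
\end{equation}
Markov's inequality then gives, simultaneously for all $p$ and all $\kappa\ge1/4$,
\begin{equation}\label{eq:complete}
\calP_M^{\ptr}(\tau_{p,\kappa}\le H)=\calP_M^{\ptr}(Z_H^p>\kappa)\le\frac{\alpha}{16\kappa}\le\frac\alpha4 .
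\end{equation}
This proves (a). For the rest of the proof, condition on the labeled sample. Write $b=b_{\tilde\pi}$ and $B=d/(nb)$.

\paragraph{Step 2 (The weights).}
Let $W_j=\sum_\pi w_j(\pi)$. By the definition of $\tau_j$,
\[
W_{j+1}=W_j\Big(1+\frac dnZ^{p_j}_{\tau_j-1}(T_j)\Big)\le W_j\Big(1+\frac dn\Big).
\]
Since $W_1=e^d$, we get $w_{n+1}(\tilde\pi)\le W_{n+1}\le e^{2d}$. With $x_j=X^{\tilde\pi}_{\tau_j-1}(T_j)$, this says that $\sum_j\log(1+Bx_j)\le2d$. By Lemma~\ref{lem:scalar}, for every $\lambda\in(0,1]$,
\begin{equation}\label{eq:pathwise}
\frac1n\sum_{j=1}^ng_\lambda(x_j)\le\frac{4b}{\lambda}+\frac{12d}{n\log(e+B)} .
\end{equation}

\paragraph{Step 3 (Fresh trajectories).}
Set $\lambda_0=\min\{1,b/U(b)\}$, which does not depend on the unlabeled sample. The rule $\tau_j$ is determined by $T_1,\dots,T_{j-1}$, and $X^{\tilde\pi}_{\tau_j-1}$ depends only on states. So $g_{\lambda_0}(x_j)\in[0,1]$ has conditional mean $\E_N^{\pte}g_{\lambda_0}(X^{\tilde\pi}_{\tau_j-1})$.

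Apply Lemma~\ref{lem:conc} with $z=\log(4/\delta)\le3\log(1/\delta)$, and then \eqref{eq:pathwise}. With probability at least $1-\delta/4$,
\begin{equation}\label{eq:otb}
\frac1n\sum_{j=1}^n\E_N^{\pte}g_{\lambda_0}\big(X^{\tilde\pi}_{\tau_j-1}\big)\le\frac{8b}{\lambda_0}+24U(b)\le\frac{32b}{\lambda_0}.
\end{equation}

\paragraph{Step 4 (Averaging the rules).}
Fix a trajectory and let $h=\tau-1$. Then $\frac1n\sum_jZ_h^{p_j}=Z_h^{\bar p}\le1/2$, so $Z_h^{p_j}\le1$ for at least half of the indices $j$. The scores are nondecreasing in time, so $\tau_j\ge\tau$ for those $j$. Therefore
\[
g_{\lambda_0}\big(X^{\tilde\pi}_{\tau-1}\big)\le\frac2n\sum_jg_{\lambda_0}\big(X^{\tilde\pi}_{\tau_j-1}\big),
\]
and \eqref{eq:otb} gives $\E_N^{\pte}g_{\lambda_0}(X^{\tilde\pi}_{\tau-1})\le64b/\lambda_0$.

For any $\lambda\in(0,1]$ we have $g_\lambda\le\max\{1,\lambda_0/\lambda\}\,g_{\lambda_0}$. Since $b/\lambda_0=\max\{b,U(b)\}$, it follows that
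\[
\E_N^{\pte}g_\lambda\big(X^{\tilde\pi}_{\tau-1}\big)\le64\max\Big\{\frac b{\lambda_0},\frac b\lambda\Big\}\le64\Big(\frac b\lambda+U(b)\Big).
\]
By \eqref{eq:budget}, $b\le192t$. Part (b) now follows from \eqref{eq:U}. \qed

\subsection{Small validator sets}\label{app:sparse}

Assume $\theta\le1$. Let $k=\lceil16\theta^{-1}\log(1/(\theta\delta))\rceil$ be the number of draws, and let $\hat\tau=\tau_{\hat p,1/4}$. By \eqref{eq:complete}, Lemma~\ref{lem:transfer}(a) holds for $\hat\tau$.

Fix a trajectory with $\tau\le H$. Since $b_\pi\ge\theta$, the variable $\theta X_\tau^\pi/b_\pi$ lies in $[0,1]$. Its mean under $\pi\sim\bar p$ exceeds $\theta/2$. By the multiplicative Chernoff bound, its average over the $k$ draws is at most $\theta/4$ with probability at most $e^{-k\theta/16}\le\theta\delta$. Otherwise $\hat\tau\le\tau$.

By Fubini's theorem and Markov's inequality, $\calP_N^{\pte}(\hat\tau>\tau)\le\theta$ with probability at least $1-\delta$. In that case, replacing $\tau$ by $\hat\tau$ adds at most $\theta\le t/\lambda$ to the left side of Lemma~\ref{lem:transfer}(b). Our upper bounds use the stopping time only through parts (a) and (b), so they all hold for $\hat\tau$.

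\subsection{Proof of Theorem~\ref{thm:det}}

Work on the events of Lemma~\ref{lem:mle} and of Lemma~\ref{lem:transfer} with $\tilde\pi=\ps$. By \eqref{eq:event} and $\theta\le1/16$,
\begin{equation}\label{eq:alpha}
\alpha_M\le2\calP_M^{\ps}(\tau\le H)+4D_H^2\big(\calP_M^{\pi_0},\calP_M^{\ps}\big)\le\frac\alpha2+\frac{8L}m\le\alpha .
\end{equation}
For deterministic policies, $\sum\sqrt{\calP_M^{\pi_0}\calP_M^{\ps}}$ is the probability that they agree along the whole expert trajectory. Thus $\E_M^{\ps}X_H^{\ps}=D_H^2(\calP_M^{\pi_0},\calP_M^{\ps})\le2L/m$. Lemma~\ref{lem:transfer}(b) with $t=3\theta$ and $\lambda=1$, together with \eqref{eq:U}, gives $\E_N^{\ps}X^{\ps}_{\tau-1}\lesssim\theta+u$.

Run $\psw$ and $\ps$ with the same transitions until their actions differ. The two trajectories coincide unless $X^{\ps}_{\tau-1}=1$ on the expert's trajectory. Hence $\TV(\calP_N^{\psw},\calP_N^{\ps})\lesssim\theta+u$, which bounds both regrets. \qed

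\subsection{Proof of Theorem~\ref{thm:detlb}}\label{app:detlb}

\paragraph{Step 1 (The instances).}
Set $\beta=8\alpha$ and
\[
q=\min\Big\{\frac12,\frac{d}{256\alpha m}\Big\},\qquad
\varepsilon=\min\Big\{\frac12,\ \max\Big\{q,\ \frac{d}{256\,n\log(e+\alpha m/n)}\Big\}\Big\}.
\]
The states are the vectors $x\in\{0,1\}^K$ and one extra state $\circ$. Policy $\pi^k$ plays $x_k$ at $x$ and plays $0$ at $\circ$. Let $\nu$ be the law of $K$ independent $\mathrm{Ber}(q)$ coordinates, and let $\nu_{k,y}$ be $\nu$ conditioned on $x_k=y$.

In instance $k$ the expert is $\pi^k$. The cost is $\mathbf 1[a\ne x_k]$ at $x$ and zero at $\circ$. The state distributions are
\[
\text{training: }(1-\beta)\delta_\circ+\beta\nu_{k,0},\qquad
\text{test: }(1-\varepsilon)\nu_{k,0}+\varepsilon\nu_{k,1}.
\]
In particular, every training action is $0$.

\paragraph{Step 2 (The data say little about $k$).}
Let $\mathbb P_k$ be the law of the data in instance $k$. Under the reference law $\mathbb P_0$, training states come from $(1-\beta)\delta_\circ+\beta\nu$ with action $0$, and test states come from $\nu$. Since $q\le\varepsilon\le1/2$,
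\[
\KL(\mathbb P_k\|\mathbb P_0)=m\beta\log\frac1{1-q}+n\,\KL\big(\mathrm{Ber}(\varepsilon)\|\mathrm{Ber}(q)\big)\le2m\beta q+n\varepsilon\log\frac\varepsilon q .
\]
The first term is at most $d/16$. The second vanishes if $\varepsilon=q$. If $\varepsilon>q$, then $q=d/(256\alpha m)$ and $\varepsilon\le d/(256n\log(e+\alpha m/n))$. So $\varepsilon/q\le\alpha m/n$, and the second term is at most $d/256$. In both cases the divergence is at most $d/8$.

\paragraph{Step 3 (One output succeeds on few instances).}
For a selective policy, let $f_0(x)$, $f_1(x)$ and $f_\perp(x)$ be its probabilities of playing $0$, playing $1$ and stopping. Define
\[
\calL=\big\{k:\ \E_{\nu_{k,0}}f_0-\E_{\nu_{k,1}}f_0\ge1/4\big\}.
\]
Suppose that in instance $k$ it has $\alpha_M\le\alpha$ and
\[
\Regret_N=(1-\varepsilon)\,\E_{\nu_{k,0}}f_1+\varepsilon\,\E_{\nu_{k,1}}f_0\le\varepsilon/4 .
\]
Then each of $\E_{\nu_{k,0}}f_\perp$, $\E_{\nu_{k,0}}f_1$ and $\E_{\nu_{k,1}}f_0$ is at most $1/4$. Hence $\E_{\nu_{k,0}}f_0\ge1/2$, and $k\in\calL$.

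The functions $\chi_k=(q-x_k)/\sqrt{q(1-q)}$ are centered and orthonormal under $\nu$, and
\[
\E_\nu[f_0\chi_k]=\sqrt{q(1-q)}\,\big(\E_{\nu_{k,0}}f_0-\E_{\nu_{k,1}}f_0\big).
\]
Bessel's inequality gives $|\calL|\,q(1-q)/16\le\mathrm{Var}_\nu f_0\le1/4$. So $|\calL|\le8/q\le2^{12}(1+\alpha m)\le\sqrt K$.

By Lemma~\ref{lem:fano}, there is an instance $k$ in which $k\notin\calL$ with probability at least $2/3$. On that event, $\alpha_M>\alpha$ or $\Regret_N>\varepsilon/4$. \qed

\section{Proofs from the Stochastic Section}

\subsection{Proof of Lemma~\ref{lem:com}}\label{app:hell}

Write $r_h=D_H^2(\mu_h,\nu_h)$, $A_h=\sum_{k\le h}r_k$ and $D=D_H^2(\calP^\mu,\calP^\nu)$. Both $r_h$ and $A_h$ are $\calG_h$-measurable. Let $\Lambda_h=\prod_{k\le h}\mu_k(a_k)/\nu_k(a_k)$ be the likelihood ratio of the prefix. Here $\Lambda_0=1$, and the value $\infty$ may occur under $\mu$. Put $Y=\max_h\sqrt{\Lambda_h}$.

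For $s>1$, splitting $\{Y>s\}$ according to the first crossing gives $\calP^\mu(Y>s)\ge s^2\calP^\nu(Y>s)$. By Cauchy--Schwarz, $(\sqrt{\calP^\mu(\mathcal E)}-\sqrt{\calP^\nu(\mathcal E)})^2\le2D$ for every event $\mathcal E$. Therefore
\begin{equation}\label{eq:maximal}
\calP^\nu(Y>s)\le\frac{2D}{(s-1)^2},\qquad\calP^\mu(Y>2)\le8D .
\end{equation}

\paragraph{Step 1 (Lower bound in (i)).}
As in \citet{gpw}, let $\gamma$ be the policy with $\gamma_h\propto\sqrt{\mu_h\nu_h}$, defined arbitrarily when $r_h=1$. On every trajectory,
\[
\sqrt{\calP^\mu\calP^\nu}=\calP^\gamma\prod_h(1-r_h)\le\calP^\gamma .
\]
Summing the identity gives $1-D\le\E^\gamma e^{-X}\le1-\frac12\E^\gamma X$, so $\E^\gamma X\le2D$. Next, multiply the identity
\[
\calP^\mu+\calP^\nu=2\sqrt{\calP^\mu\calP^\nu}+\big(\sqrt{\calP^\mu}-\sqrt{\calP^\nu}\big)^2
\]
by $X\in[0,1]$ and sum. This gives $\E^\mu X+\E^\nu X\le2\E^\gamma X+2D\le6D$.

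\paragraph{Step 2 (Upper bound in (i)).}
First suppose that $A_H\le1$ on every trajectory. We have $\E^\nu[\sqrt{\Lambda_h}\mid\calG_h]=\sqrt{\Lambda_{h-1}}(1-r_h)$. Telescoping and using \eqref{eq:maximal},
\[
D=\E^\nu\sum_h\sqrt{\Lambda_{h-1}}\,r_h\le5\,\E^\nu A_H+\E^\nu(Y-5)_+\le5\,\E^\nu X+\int_5^\infty\frac{2D}{(s-1)^2}\,ds .
\]
The integral equals $D/2$, so $D\le10\,\E^\nu X$.

In general, let $\mu'$ follow $\mu$ at the steps with $A_h\le1$ and follow $\nu$ afterwards. Its Hellinger sum against $\nu$ is at most $X$. So $D'\coloneqq D_H^2(\calP^{\mu'},\calP^\nu)\le10\,\E^\nu X$. The policies $\mu$ and $\mu'$ can be coupled to agree unless $A_H>1$. By \eqref{eq:event},
\[
D_H^2(\calP^\mu,\calP^{\mu'})\le\calP^{\mu'}(A_H>1)\le2\calP^\nu(A_H>1)+4D'\le42\,\E^\nu X .
\]
Thus $D\le2(42+10)\,\E^\nu X$.

\paragraph{Step 3 (Variances).}
Let $V_h=\sum_a\nu_h(a)Q_h(a)$ and $V_{H+1}=F$. Under $\nu$, the sequence $V_1,Q_1(a_1),V_2,Q_2(a_2),\dots$ is a martingale with values in $[0,1]$. The increment $Q_h(a_h)-V_h$ has conditional variance $v_h$. Since martingale increments are orthogonal,
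\begin{equation}\label{eq:bmo}
\E^\nu\Big[\sum_{h\ge k}v_h\,\Big|\,\calG_k\Big]\le1\qquad\text{for every }k .
\end{equation}
In particular, $\sigma_F\le1$.

\paragraph{Step 4 (Passing to the law of $\nu$).}
Let $\zeta$ be the first $h\le H$ at which $A_h>1$ or $\Lambda_{h-1}>4$, with $\zeta=H+1$ if there is none. This is a stopping time. Let $\mu''$ follow $\mu$ before $\zeta$ and $\nu$ from $\zeta$ on. By coupling, \eqref{eq:maximal} and part (i),
\begin{equation}\label{eq:trunc}
|\E^\mu F-\E^{\mu''}F|\le\calP^\mu(\zeta\le H)\le\E^\mu X+8D\le14D\lesssim\E^\nu X .
\end{equation}
Telescoping $V_{h+1}-V_h$ under $\mu''$ gives
\[
\E^{\mu''}F-\E^\nu F=\sum_h\E^{\mu''}\Big[\mathbf 1[h<\zeta]\sum_a\big(\mu_h(a)-\nu_h(a)\big)\big(Q_h(a)-V_h\big)\Big].
\]
Write $\mu_h-\nu_h=(\sqrt{\mu_h}-\sqrt{\nu_h})^2+2\sqrt{\nu_h}(\sqrt{\mu_h}-\sqrt{\nu_h})$. By Cauchy--Schwarz, the inner sum is at most $2r_h+2\sqrt{2r_hv_h}$ in absolute value.

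On $\{h<\zeta\}$, the history up to $s_h$ has probability under $\mu''$ equal to $\Lambda_{h-1}\le4$ times its probability under $\nu$. Also, $\sum_{h<\zeta}r_h\le X$. Together with \eqref{eq:trunc}, this gives
\begin{equation}\label{eq:pd}
|\E^\mu F-\E^\nu F|\lesssim\E^\nu X+\E^\nu\sum_{h<\zeta}\sqrt{r_hv_h}.
\end{equation}

\paragraph{Step 5 (Weighting the steps).}
Let $\omega_h=\max\{\lambda,\sqrt{\min\{1,A_h\}}\}$, so that $\omega_0=\lambda$. This sequence is nondecreasing, and $\omega_h$ is $\calG_h$-measurable. We bound the two terms in $2\sqrt{r_hv_h}\le r_h/\omega_h+v_h\omega_h$. For the first, $A_h\le X$ when $h<\zeta$, so
\[
\sum_{h<\zeta}\frac{r_h}{\omega_h}\le\int_0^X\frac{dx}{\max\{\lambda,\sqrt x\}}\le\min\Big\{\frac X\lambda,2\sqrt X\Big\}\le2g_\lambda(X).
\]
For the second, write $\omega_h=\lambda+\sum_{k\le h}(\omega_k-\omega_{k-1})$ and use \eqref{eq:bmo}:
\[
\E^\nu\sum_hv_h\omega_h
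=\lambda\sigma_F^2+\sum_k\E^\nu\Big[(\omega_k-\omega_{k-1})\,\E^\nu\Big[\sum_{h\ge k}v_h\,\Big|\,\calG_k\Big]\Big]
\le\lambda\sigma_F^2+\E^\nu(\sqrt X-\lambda)_+ .
\]
Both $(\sqrt X-\lambda)_+$ and $X$ are at most $g_\lambda(X)$. Substituting into \eqref{eq:pd} proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{app:main}

Work on the events of Lemma~\ref{lem:mle} and of Lemma~\ref{lem:transfer} with $\tilde\pi=\ps$. They hold together with probability at least $1-\delta$. Completeness is \eqref{eq:alpha}, whose derivation did not use determinism.

By Lemma~\ref{lem:com}(i), $\E_M^{\ps}X_H^{\ps}\le6D_H^2(\calP_M^{\pi_0},\calP_M^{\ps})\le12L/m$. So Lemma~\ref{lem:transfer}(b) applies with $t=13\theta$. With \eqref{eq:U}, it gives
\begin{equation}\label{eq:cert}
\E_N^{\ps}g_\lambda\big(X_{\tau-1}(\ps,\pi_0)\big)\lesssim\frac\theta\lambda+u\qquad\text{for all }\lambda\in(0,1].
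\end{equation}

Apply Lemma~\ref{lem:com} in $N$ with $\mu=\psw$ and $\nu=\ps$, for which $X=X_{\tau-1}(\ps,\pi_0)$. Part (i) and \eqref{eq:cert} at $\lambda=1$ give the Hellinger bound. In part (ii), take $\lambda=\min\{1,\sqrt\theta/\sigma_F\}$, or $\lambda=1$ if $\sigma_F=0$. For every $F$ with values in $[0,1]$, we obtain
\begin{equation}\label{eq:allF}
\big|\E_N^{\psw}F-\E_N^{\ps}F\big|\lesssim\sigma_F\sqrt\theta+\theta+u .
\end{equation}
Letting $F$ range over indicators, and using $\sigma_F\le1$ and $\theta\le1$, gives the total variation bound. The stopped regret bound follows from it. If $F$ is the total cost divided by $\Cmax$, then $\sigma_F=\sigma_{\ps}/\Cmax$, which gives the switched regret bound.

For the corollary, let $C\ge4$ be a large constant and take $\alpha=\epsilon$,
\[
m=\Big\lceil\frac{C^2L}{\epsilon^3}\Big\rceil,\qquad
n=\Big\lceil\frac{Cd}{\epsilon\log(1/\epsilon)}+\frac{C\log(1/\delta)}{\epsilon}\Big\rceil\le\frac{4CL}{\epsilon}.
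\]
Then $\alpha m/n\ge1/\epsilon$, so both $\sqrt\theta$ and $u$ are at most $\epsilon/C$. \qed

\subsection{Proof of Theorem~\ref{thm:stochlb}}\label{app:stochlb}

Set $\beta=8\alpha$ and $\varepsilon=\min\{1/3,\sqrt{d/(64\alpha m)}\}$. The states are the vectors $x\in\{\pm1\}^K$ and one extra state $\circ$. The actions are $\pm1$. Let $\pi^k(a\mid x)=(1+\varepsilon ax_k)/2$, and let every policy be uniform at $\circ$.

Let $\nu$ be uniform on $\{\pm1\}^K$. Training states come from $(1-\beta)\delta_\circ+\beta\nu$, and test states come from $\nu$. In instance $k$ the expert is $\pi^k$, and the cost is $\sigma\mathbf 1[a\ne x_k]$ at $x$ and zero at $\circ$. Thus $\sigma_{\ps}\le\sigma$.

Let $\mathbb P_0$ be the law of the data when all training actions are uniform. The test data have the same law in every instance. Bounding the divergence of each action by its $\chi^2$-divergence gives
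\begin{equation}\label{eq:klstoch}
\KL(\mathbb P_k\|\mathbb P_0)\le m\beta\varepsilon^2\le d/8 .
\end{equation}

For a selective policy, let $\phi(x)$ be its probability of acting at $x$, and let $f(x)\in[-1,1]$ be its mean action when it acts. In instance $k$,
\[
\Regret_N=\frac\sigma2\,\E_\nu\big[\phi(x)\big(\varepsilon-f(x)x_k\big)\big].
\]
If $\alpha_M\le\alpha$, then $\E_\nu\phi\ge7/8$. If also $\Regret_N\le\sigma\varepsilon/8$, then $k$ belongs to
\[
\calL=\big\{k:\ \E_\nu[\phi(x)f(x)x_k]\ge\varepsilon/2\big\}.
\]
The coordinates $x_k$ are orthonormal and $|\phi f|\le1$. By Bessel's inequality, $|\calL|\le4/\varepsilon^2\le2^{12}(1+\alpha m)\le\sqrt K$. Lemma~\ref{lem:fano} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:sep}}

Keep the states, policies and initial distributions of Appendix~\ref{app:stochlb} as the first step, now with zero cost. Add a second step with two states, $\mathsf{old}$ and $\mathsf{new}$, and add actions $a^1,\dots,a^K$. All policies play the same action at $\mathsf{old}$. Policy $\pi^j$ plays $a^j$ at $\mathsf{new}$.

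In $M$, the second state is always $\mathsf{old}$. In the test environment of instance $k$, it is $\mathsf{new}$ if the first action equals $x_k$, and $\mathsf{old}$ otherwise. Every action costs $1/2$ at $\mathsf{old}$. At $\mathsf{new}$, the action $a^k$ costs $1/2$ and all others cost $1$. The expert $\pi^k$ always pays exactly $1/2$, so $\sigma_{\ps}=0$.

In the test data, $\mathsf{new}$ occurs with probability $(1+\varepsilon)/2$, independently of $x$. This law does not depend on $k$, and we use it in $\mathbb P_0$ as well. So \eqref{eq:klstoch} still holds. Apply Lemma~\ref{lem:fano} to the one-element list containing the index of the learner's policy. It gives an instance $k$ in which, with probability at least $2/3$, the learner returns $\pi^j$ with $j\ne k$.

Fix such an output and suppose that $\alpha_M\le\alpha$. Let $\phi(x,a)$ be the probability that its stopping rule allows both steps along the history $(x,a,\mathsf{old})$. Define $\phi'(x,a)$ in the same way for $(x,a,\mathsf{new})$. Since $\pi^j(x_j\mid x)\ge1/2$, completeness gives
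\[
\E_\nu[1-\phi(x,x_j)]\le2\alpha/\beta=1/4 .
\]
The stopped regret equals
\[
\E_\nu\Big[\tfrac12\phi(x,-x_k)\big(\pi^j(-x_k\mid x)-\pi^k(-x_k\mid x)\big)+\phi'(x,x_k)\big(\pi^j(x_k\mid x)-\tfrac12\pi^k(x_k\mid x)\big)\Big].
\]
The second summand is nonnegative, because $(1-\varepsilon)/2\ge(1+\varepsilon)/4$ for $\varepsilon\le1/3$. The difference in the first summand equals $\varepsilon\mathbf 1[x_j=-x_k]$. Therefore
\[
\Regret_N\ge\frac\varepsilon2\,\E_\nu\big[\phi(x,x_j)\mathbf 1[x_j=-x_k]\big]\ge\frac\varepsilon2\Big(\frac12-\frac14\Big)=\frac\varepsilon8 .
\]
This proves the proposition. \qed

\section{Proofs from the Misspecification Section}

Let $\tilde\pi\in\Pi$ attain the minimum that defines $\Delta$, and write $D(\pi)=D_H^2(\calP_M^\pi,\calP_M^{\ptr})$.

\subsection{The base policy}

The following guarantee is known up to constants \citep{bb,rohatgi}. We include a proof for completeness.

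\begin{lemma}\label{lem:rho}
With probability at least $1-\delta/4$, the estimator \eqref{eq:rho} satisfies $D(\pi_0)\le48\Delta+192L/m$.
\end{lemma}

\begin{proof}
Fix $\pi\in\Pi$. Let $f$, $f'$ and $y$ be the square roots of the mass functions $\calP_M^{\tilde\pi}$, $\calP_M^\pi$ and $\calP_M^{\ptr}$, viewed as unit vectors in $\ell_2$. Put $z=(f+f')/2$ and $\psi=(f'-f)/(2z)\in[-1,1]$. Transition probabilities cancel on observed trajectories, so $\Psi(\tilde\pi,\pi)$ is the sample mean of $\psi$.

We have $\sum z^2\psi=\frac14\sum(f'^2-f^2)=0$. Expanding $y^2=z^2+2z(y-z)+(y-z)^2$ therefore gives
\[
\E\psi=\langle y-z,f'-f\rangle+\sum(y-z)^2\psi\le\tfrac12\|y-f\|^2-\tfrac12\|y-f'\|^2+\|y-z\|^2 .
\]
Now $\|y-z\|^2\le\frac14(\|y-f\|+\|y-f'\|)^2\le\|y-f\|^2+\frac13\|y-f'\|^2$. Also $\|y-f\|^2\le2\Delta$ and $\|y-f'\|^2=2D(\pi)$. Hence $\E\psi\le3\Delta-D(\pi)/3$. By $y^2\le2z^2+2(y-z)^2$ and the parallelogram law,
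\[
\E\psi^2\le\tfrac12\|f'-f\|^2+2\|y-z\|^2=\|y-f\|^2+\|y-f'\|^2\le2\big(\Delta+D(\pi)\big).
\]

Apply Bernstein's inequality with failure probability $e^{-2L}$, and take a union bound over $\Pi$. With probability at least $1-\delta/4$, every $\pi$ satisfies
\[
\Psi(\tilde\pi,\pi)\le3\Delta-\frac{D(\pi)}3+\sqrt{\frac{8(\Delta+D(\pi))L}{m}}+\frac{4L}m\le\xi-\frac{D(\pi)}6,
\qquad\xi\coloneqq4\Delta+\frac{16L}m .
\]
The last step bounds the square root by $(\Delta+D(\pi))/6+12L/m$.

In particular, $\max_\pi\Psi(\tilde\pi,\pi)\le\xi$. By the choice of $\pi_0$, it follows that $\Psi(\pi_0,\tilde\pi)\le\xi$. Since $\Psi$ is antisymmetric, we also have $\Psi(\pi_0,\tilde\pi)\ge D(\pi_0)/6-\xi$. Thus $D(\pi_0)\le12\xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mis}}

Work on the events of Lemmas~\ref{lem:transfer} and~\ref{lem:rho}, so that $D(\pi_0)\le192\alpha\theta_\Delta$. By \eqref{eq:event}, $\alpha_M\le\alpha/2+4D(\pi_0)$. This is at most $\alpha$ when $\theta_\Delta\le1/1536$.

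The triangle inequality at each step gives $X_h(\pi,\pi'')\le2X_h(\pi,\pi')+2X_h(\pi',\pi'')$ for any three policies. By Lemma~\ref{lem:com}(i),
\[
\E_M^{\ptr}X_H^{\tilde\pi}\le2\E_M^{\ptr}X_H(\tilde\pi,\ptr)+2\E_M^{\ptr}X_H(\ptr,\pi_0)\le12\big(\Delta+D(\pi_0)\big)\lesssim\alpha\theta_\Delta .
\]
So Lemma~\ref{lem:transfer}(b) applies with $t$ equal to a constant multiple of $\theta_\Delta$.

The function $g_\lambda$ is nondecreasing and concave, with $g_\lambda(0)=0$. Hence $g_\lambda(2x+2x')\le2g_\lambda(x)+2x'/\lambda$. Lemma~\ref{lem:com}(i) gives $\E_N^{\pte}X_H(\pte,\tilde\pi)\le6\Delta\le6\theta_\Delta$. Using \eqref{eq:U}, for every $\lambda\in(0,1]$,
\[
\E_N^{\pte}g_\lambda\big(X_{\tau-1}(\pte,\pi_0)\big)
\le2\,\E_N^{\pte}g_\lambda\big(X^{\tilde\pi}_{\tau-1}\big)+\frac{12\Delta}\lambda
\lesssim\frac{\theta_\Delta}{\lambda}+U(\theta_\Delta).
\]
This is \eqref{eq:cert} with $\theta_\Delta$ and $U(\theta_\Delta)$ in place of $\theta$ and $u$. The argument following \eqref{eq:cert} does not use $\ps\in\Pi$, so it yields the same conclusions.

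If $\pte$ is deterministic, then $\sigma_F=0$ for every $F$. In that case \eqref{eq:allF} bounds the total variation distance by $O(\theta_\Delta+U(\theta_\Delta))$, which gives the last claim. \qed

\subsection{Proof of Proposition~\ref{prop:mislb}}

Build the instances of Appendices~\ref{app:detlb} and~\ref{app:stochlb} with $d/\Delta_0$ in place of $m$. Neither construction needs this number to be an integer. Keep the test side unchanged, with $\pte=\pi^k$, and generate the labeled data as under the reference law $\mathbb P_0$.

In the deterministic construction, training states now come from $(1-\beta)\delta_\circ+\beta\nu$, and $\ptr$ always plays $0$. The comparator $\pi^k$ shows that $\Delta\le\beta q\le\Delta_0$. Completeness gives $\E_\nu f_\perp\le1/8$. Since $q\le1/2$, this implies $\E_{\nu_{k,0}}f_\perp\le1/4$, which is all that Step~3 of Appendix~\ref{app:detlb} uses.

In the stochastic construction, $\ptr$ is uniform. The comparator $\pi^k$ shows that $\Delta\le\beta\varepsilon^2\le\Delta_0$.

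In both constructions, the labeled sample contributes nothing to $\KL(\mathbb P_k\|\mathbb P_0)$, whatever its size. The contribution of the test sample and the bounds on $|\calL|$ are unchanged. Lemma~\ref{lem:fano} therefore gives both lower bounds. \qed

\end{document}
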